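# Asynchronous Stochastic Gradient Descent is Algorithmically Stable up to a Sharp Delay Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous stochastic gradient descent (ASGD) lets $M$ workers update a shared model with stale gradients. Its convergence is well understood, but it has been unclear whether staleness harms generalization, even for smooth convex losses. We determine the worst-case stability of ASGD on this class, up to constants in an exponent. For $\alpha$-smooth losses and step size $\eta\le 1/(8\alpha M)$, ASGD is as stable as SGD when all delays are below a threshold of order $1/(\alpha^2\eta^2M)$. Under arbitrary delays, $T$ updates enlarge the stability bound by a factor $\exp(\Theta(\alpha^3\eta^3M^2T))$, and both the threshold and the exponent are sharp. Damping the updates that exceed the threshold gives optimal excess population risk for every delay pattern, without Lipschitzness or a bounded domain. Without damping, ASGD can overfit. On a realizable problem with $n$ examples, its training error falls to $O(n^{-2})$ while its population risk stays at $\Omega(1/\log^4 n)$, whereas the damped method attains $O(1/n)$.

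**Keywords:** Algorithmic stability, generalization analysis, asynchronous optimization, delayed gradients, excess population risk.

## 1 Introduction

A synchronous parallel method runs at the speed of its slowest worker. Asynchronous stochastic gradient descent (ASGD) avoids this by applying each gradient as soon as it arrives, although the model has changed since the worker read it [1, 20]. The optimization cost of this staleness is small: with suitable step sizes it depends on the number of workers and not on the largest delay [12, 17].

Once training examples are reused, these guarantees concern only the training error. For SGD, the passage to test error is supplied by algorithmic stability [5, 11, 14]. The argument relies on the nonexpansiveness of a gradient step on a smooth convex loss, which fails for a stale gradient. To our knowledge, existing stability bounds for ASGD either need quadratic losses [9], or grow rapidly with the delay [21], or contain a delay term that does not decay with the sample size [10]. This leaves a basic question open: *on general smooth convex problems, does ASGD generalize as well as SGD?*

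Our starting point is the analysis of momentum by Lei, Wang and Yuan [13]. Momentum also breaks the one-step argument. They expand the momentum terms into weighted sums of past gradient differences and pay for these sums with the slack in the co-coercivity inequality. Staleness is again a sum of past gradients, now with weights set by the workers' timing. We show that the same slack pays for staleness up to a definite threshold, and that ASGD can be unstable beyond it. Our contributions are as follows.

1). We prove on-average model stability bounds for ASGD under every data-independent schedule. They equal the bounds for SGD up to a factor $O(\exp(8\Lambda))$, where $\Lambda$ is $\alpha$ times the total step size of the *late* updates. For a constant step size, these are the updates with delay above $1/(4\alpha^2\eta^2M)$, and $\Lambda\le4\alpha^3\eta^3M^2T$.

2). We give a matching lower bound in dimension three, for every $M\ge2$. It uses a periodic schedule with one fast worker and $M-1$ equally slow ones, and its delays exceed the threshold by only a constant factor.

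3). We derive optimal excess population risk (EPR) bounds. With $T\ge n$ updates and arbitrary delays, the rate $O(1/\sqrt n)$ holds for $M\lesssim T/n^{3/4}$ with a constant step size. It holds for $M\lesssim T/\sqrt n$ if late updates are damped.

4). We show that the instability can cause overfitting. For any fixed $m\le1/8$, ASGD with $M=n$ workers and step size $m/M$ can fit the training data and keep population risk $\Omega(1/\log^4n)$ forever.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents the stability and optimization bounds, and Section 5 treats the EPR. All proofs are in Section 6, and Section 7 concludes.

## 2 Related Work

### 2.1 Optimization Analysis

Early analyses of ASGD assumed bounded delays [1, 20]. Tight rates for a fixed delay were obtained for quadratics in [3] and extended to smooth objectives in [25]. Later work replaced the largest delay by the average delay [7] or the number of workers [12, 17], by discarding or damping stale gradients. Koloskova, Stich and Jaggi [12] also proved convergence for constant step sizes of order $1/(\alpha\sqrt{M\tau_{\max}})$. This is the scale that we show to be critical for stability, and our count of overlapping delays is of the same kind as theirs. Our damping rule is a milder form of the delay-adaptive rules in [12, 17]. A relation between asynchrony and momentum was observed in [18]. Data-dependent delays, which we do not consider, are studied in [8].

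### 2.2 Stability and Generalization Analysis

Hardt, Recht and Singer [11] bounded the uniform stability of SGD. Lei and Ying [14] introduced on-average model stability and removed the Lipschitz assumption, and [13] extended that analysis to momentum. We compare with the results on ASGD [9, 10, 21] in Section 4.1.1.

On the negative side, Attia and Koren [4] proved that Nesterov's method is exponentially unstable by placing curvature at chosen points of its trajectory. Non-affine aggregation of gradients can also destroy co-coercivity [6]. Empirical minimizers that fail to generalize were constructed in [23], and gradient methods were steered towards them on nonsmooth problems in [2, 15, 22].

Our lower bounds borrow the placement of curvature from [4], and the encoding of the sample in the iterate from [15, 22]. They also use the classical fact that many projections onto nearby lines nearly perform a rotation. The amplification by stale gradients is new.

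## 3 Problem Setup

### 3.1 Optimization and Generalization

Let $S=\{z_1,\dots,z_n\}$ be drawn independently from a distribution on $\mathcal Z$. Throughout, $\mathbf w\mapsto\ell(\mathbf w;z)$ is nonnegative, convex and $\alpha$-smooth on $\mathbb R^d$ for every $z$. The empirical and population risks are
$$L_S(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w;z_i),\qquad L(\mathbf w)=\mathbb E_z[\ell(\mathbf w;z)].$$
Let $\mathbf w^*$ minimize $L$, put $L^*=L(\mathbf w^*)<\infty$, and let $B\ge\|\mathbf w_0-\mathbf w^*\|$, where $\mathbf w_0$ is the initial point. The EPR of $\mathbf w$ is $L(\mathbf w)-L^*$. Unless stated otherwise, $\lesssim$ hides universal constants.

### 3.2 Algorithmic Stability

**Definition 3.1** (On-average model stability [14]). Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. An algorithm $A$ is on-average $\epsilon$-model stable if $\frac1n\sum_i\mathbb E\|A(S)-A(S^{(i)})\|^2\le\epsilon^2$, where both runs share their internal randomness.

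**Lemma 3.2** ([14]). *If $A$ is on-average $\epsilon$-model stable, then for every $\rho>0$,*
$$\mathbb E[L(A(S))-L_S(A(S))]\le\frac\alpha\rho\,\mathbb E[L_S(A(S))]+\frac{\alpha+\rho}2\,\epsilon^2 .$$

**Lemma 3.3** (Self-bounding and co-coercivity [19, 24]). *A nonnegative, convex, $\alpha$-smooth function $g$ satisfies $\|\nabla g(\mathbf w)\|^2\le2\alpha g(\mathbf w)$ and*
$$\|\nabla g(\mathbf w)-\nabla g(\mathbf w')\|^2\le\alpha\langle\mathbf w-\mathbf w',\nabla g(\mathbf w)-\nabla g(\mathbf w')\rangle .$$

### 3.3 Asynchronous Stochastic Gradient Descent

ASGD performs the updates
$$\mathbf w_{k+1}=\mathbf w_k-\eta_k\nabla\ell(\mathbf w_{s_k};z_{i_k}),\qquad k=0,\dots,T-1.\tag{3.1}$$
Here the $i_k$ are independent and uniform on $[n]$, and $s_k\in\{0,\dots,k\}$ is the index of the iterate that the worker read. The delay is $\tau_k=k-s_k$. The schedule $(s_k)$ and the step sizes $\eta_k\in(0,\eta]$ are deterministic. Random schedules independent of the data and of $(i_k)$ are covered by conditioning.

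**Definition 3.4.** An *$M$-worker schedule* is one in which every integer belongs to at most $M$ of the intervals $[s_k,k]$.

This holds whenever $M$ workers each compute one gradient at a time. It implies $\sum_k\tau_k\le MT$, but it does not bound any single delay.

We call update $k$ *late* if $4\alpha^2M\eta\,\eta_k\tau_k>1$, and write $\mathcal L$ for the set of late updates. Our bounds depend on the delays through
$$\Lambda:=\alpha\sum_{k\in\mathcal L}\eta_k\ \le\ 4\alpha^3\eta^3M\sum_k\tau_k\ \le\ 4\alpha^3\eta^3M^2T.\tag{3.2}$$
We consider two step size rules:
$$\eta_k=\eta\quad\text{(constant)},\qquad\qquad\eta_k=\min\Big\{\eta,\frac1{4\alpha^2M\eta\tau_k}\Big\}\quad\text{(damped)}.$$
The damped rule has no late updates. The averaged output is $\bar{\mathbf w}_T=\sum_k\eta_k\mathbf w_{s_k}/\sum_k\eta_k$.

Our lower bounds use the *periodic schedule* $\mathcal P(M,Q)$, with $Q>M\ge2$. For $0\le j\le M-2$, slow worker $j$ makes the updates $k\equiv j\pmod Q$. One fast worker makes all the others. Every worker starts by reading $\mathbf w_0$, and reads $\mathbf w_{k+1}$ right after making update $k$. Modulo $Q$, the iterates with positive index are therefore used as follows.

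- Iterates $1,\dots,M-1$ are read by the slow workers, and their gradients are applied at the start of the next period.
- Iterate $0$ is read by the fast worker, and its gradient is applied in update $M-1$.
- Iterates $M,\dots,Q-1$ are read by the fast worker, and their gradients are applied without delay.

All delays are smaller than $Q$.

## 4 Generalization and Optimization Analysis of ASGD

### 4.1 Stability Bounds

The following lemma is the counterpart for delays of the absorption argument in [13]. It underlies both our stability bound and our optimization bound.

**Lemma 4.1.** *Fix an $M$-worker schedule and let $\alpha\eta M\le1/8$. Suppose $\mathbf d_{k+1}=\mathbf d_k-\mathbf p_k-\mathbf q_k$, and that $r_k:=\langle\mathbf d_{s_k},\mathbf p_k\rangle$ satisfies $\|\mathbf p_k\|^2\le\alpha\eta_kr_k$. Then for every $K\le T$,*
$$\sum_{k<K}\Big(2\|\mathbf p_k\|^2-2\langle\mathbf d_k,\mathbf p_k\rangle+\frac{r_k}4\Big)\le2\alpha\eta\sum_{k<K}\Big\|\sum_{j=s_k}^{k-1}\mathbf q_j\Big\|^2+\sum_{k<K,\,k\in\mathcal L}\alpha\eta_k\|\mathbf d_{s_k}-\mathbf d_k\|^2 .$$

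Let $\mathbf w_k^{(i)}$ denote the iterates on $S^{(i)}$. Put $\sigma=\sup_{\mathbf w,z,z'}\|\nabla\ell(\mathbf w;z)-\nabla\ell(\mathbf w;z')\|$, which may be infinite.

**Theorem 4.2** (Stability bounds for ASGD). *For every $M$-worker schedule, if $\alpha\eta M\le1/8$, then for each $i\in[n]$,*
$$\mathbb E\max_{k\le T}\|\mathbf w_k-\mathbf w_k^{(i)}\|^2\le\frac{10\exp(8\Lambda)}n\Big(1+\frac Tn\Big)\sum_{k<T}\eta_k^2\min\big\{8\alpha\,\mathbb E[L_S(\mathbf w_{s_k})],\ \sigma^2\big\}.$$

The definition of late updates and Eq. (3.2) give the following special cases.

**Corollary 4.3.** *The factor $\exp(8\Lambda)$ equals $1$ under the damped rule. It also equals $1$ under the constant rule if $\max_k\tau_k\le1/(4\alpha^2\eta^2M)$. Under the constant rule with arbitrary delays, it is at most $\exp(32\alpha^3\eta^3M^2T)$.*

Neither the threshold nor the exponent can be improved by more than a constant factor.

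**Theorem 4.4** (Matching lower bound). *There is a universal $c>0$ with the following property. Let $M\ge2$ and $\alpha\eta M\le1/8$. There is $Q\le13000/(\alpha^2\eta^2M)$ such that, for all $n\ge1$, $T\ge6Q$ and $\sigma_0>0$, some problem on $\mathbb R^3$ with $\sigma\le\sigma_0$ satisfies*
$$\frac1n\sum_{i=1}^n\mathbb E\|\mathbf w_T-\mathbf w_T^{(i)}\|^2\ge\frac{c\,\exp(c\,\alpha^3\eta^3M^2T)}n\Big(1+\frac Tn\Big)T\eta^2\sigma_0^2$$
*under the constant rule and the schedule $\mathcal P(M,Q)$.*

**Remark 4.5.** The exponent has a simple explanation. The slow workers compute gradients that would shrink a perturbation by a fraction of order $m=\alpha\eta M$. Before these gradients arrive, the fast worker turns the perturbation through $180^\circ$, so they enlarge it instead. A turn spread over $Q$ steps loses a fraction of order $1/(\alpha\eta Q)$. Hence there is a net gain of order $m$ every $Q\asymp1/(\alpha\eta m)$ steps.

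The instance in Theorem 4.4 starts very far from its minimizer relative to $\sigma_0/\alpha$, which is irrelevant to the stability of SGD. Theorem 5.3 gives an instance with $B\le3$.

#### 4.1.1 Discussions with Existing Work

When $\Lambda\lesssim1$, Theorem 4.2 matches the bound for SGD in [14] up to a constant. For $G$-Lipschitz losses, its proof also gives uniform stability $5\exp(4\Lambda)G^2\eta T/n$, compared with $2G^2\eta T/n$ for SGD [11].

Regatti et al. [21] consider nonconvex losses with bounded delays and decaying step sizes. Their analysis does not use convexity, and its bound deteriorates quickly with the largest delay. Deng et al. [9] obtain bounds that decay as $1/n$ by means of generating functions. That method needs linear dynamics, and hence quadratic losses.

The closest work is [10], which studies on-average model stability of ASGD on convex losses without Lipschitzness. It assumes a bounded parameter domain, and the delays contribute an additive term that has no factor $1/n$. In Theorem 4.2 the delays enter only multiplicatively, and not at all below the threshold. We know of no earlier lower bound showing that delays destabilize SGD on smooth convex losses when $\alpha\eta M$ is small.

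### 4.2 Optimization Analysis

**Theorem 4.6** (Optimization error bounds for ASGD). *For every $M$-worker schedule, if $\alpha\eta M\le1/8$, then*
$$\sum_{k<T}\eta_k\big(\mathbb E[L_S(\mathbf w_{s_k})]-L^*\big)\le10\exp(8\Lambda)\Big(B^2+9\alpha\eta^2T\Big(1+\frac Tn\Big)L^*\Big).$$

We use this bound only when $\Lambda\le1$, and do not claim that its dependence on $\Lambda$ is necessary.

## 5 Excess Population Risk of ASGD

**Theorem 5.1** (Excess population risk of ASGD). *Fix an $M$-worker schedule. Suppose $\alpha\eta M\le1/8$, $\Lambda\le1$, $\sum_k\eta_k\ge\eta T/2$ and $n\le T\le n/(\alpha\eta)$. Then*
$$\mathbb E[L(\bar{\mathbf w}_T)]-L^*\lesssim\frac{B^2}{\eta T}+\frac{\alpha\eta T}nL^* .$$

**Corollary 5.2.** *Let $T\ge n$, $H=\min\{n,\,B\sqrt{\alpha n/L^*}\}$, $\eta=H/(\alpha T)$ and $M\le T/(8H)$. Then*
$$\mathbb E[L(\bar{\mathbf w}_T)]-L^*\lesssim B\sqrt{\frac{\alpha L^*}n}+\frac{\alpha B^2}n$$
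*in each of the following cases:*

1. *the damped rule, with arbitrary delays;*
2. *the constant rule, with arbitrary delays and $M\le T/(2H^{3/2})$;*
3. *the constant rule, with $4M\max_k\tau_k\le(T/H)^2$.*

This is the optimal rate for nonnegative smooth convex losses [24]. When $\alpha,B,L^*$ are of order one we have $H\asymp\sqrt n$. The first case then allows $M\asymp T/\sqrt n$ workers, and the second allows $M\asymp T/n^{3/4}$.

The next theorem shows that some condition beyond $\alpha\eta M\le1/8$ is needed under the constant rule.

**Theorem 5.3** (ASGD can overfit). *Fix $m\in(0,1/8]$. There are $c,C>0$, depending only on $m$, such that the following holds. For all $n\ge2$ and $2\le M\le n^2$, there are a problem with $\alpha=1$, $B=3$, $L^*=0$ and a schedule $\mathcal P(M,Q)$ with $Q\le CM$, for which ASGD with constant step size $\eta=m/M$ satisfies*
$$L_S(\mathbf w_T)\le\frac2{n^2},\qquad\min\{L(\mathbf w_T),L(\bar{\mathbf w}_T)\}\ge\frac{c\,\min\{1,M^2/n^2\}}{\log^4n}$$
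*simultaneously for all $T\ge C(n+M)\log^2n$, with probability at least $1-1/n$.*

**Remark 5.4.** Take $M=n$ and $T=\lfloor n/\eta\rfloor$. On the problem of Theorem 5.3, the constant rule has risk $\Omega(1/\log^4n)$. By Theorem 5.1, the damped rule has risk $O(1/n)$ on the same problem and schedule. So does the constant rule when the workers take turns, since then $\tau_k<M$. The failure is therefore caused by unequal worker speeds. The dimension of this problem is exponential in $n$.

## 6 Technical Proofs in Sections 4 and 5

### 6.1 Proofs of Stability Bounds

**Proof of Lemma 4.1.** The hypothesis gives $r_k\ge0$ and $2\|\mathbf p_k\|^2\le r_k/4$. By Young's inequality,
$$-2\langle\mathbf d_k,\mathbf p_k\rangle=-2r_k+2\langle\mathbf d_{s_k}-\mathbf d_k,\mathbf p_k\rangle\le-r_k+\alpha\eta_k\|\mathbf d_{s_k}-\mathbf d_k\|^2 .$$
So the left-hand side of the lemma is at most $\sum_{k<K}\big(\alpha\eta_k\|\mathbf d_{s_k}-\mathbf d_k\|^2-r_k/2\big)$.

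We have $\mathbf d_{s_k}-\mathbf d_k=\sum_{j=s_k}^{k-1}(\mathbf p_j+\mathbf q_j)$. For $k\notin\mathcal L$, the Cauchy–Schwarz inequality and $\|\mathbf p_j\|^2\le\alpha\eta r_j$ give
$$\alpha\eta_k\|\mathbf d_{s_k}-\mathbf d_k\|^2\le2\alpha^2\eta\eta_k\tau_k\sum_{j=s_k}^{k-1}r_j+2\alpha\eta\Big\|\sum_{j=s_k}^{k-1}\mathbf q_j\Big\|^2 ,$$
and the first coefficient is at most $1/(2M)$. Each $j$ lies in $[s_k,k-1]$ for at most $M$ values of $k$. The first terms therefore sum to at most $\frac12\sum_{j<K}r_j$, which proves the lemma. ∎

**Proof of Theorem 4.2.** We first prove a pathwise bound. Take sequences as in Lemma 4.1 with $\mathbf d_0=0$. Put $E=\sum_{k<T}\|\mathbf q_k\|$ and $D_K=\max_{k\le K}\|\mathbf d_k\|$. Since $\mathbf d_k-\mathbf p_k=\mathbf d_{k+1}+\mathbf q_k$,
$$\|\mathbf d_{k+1}\|^2\le\|\mathbf d_k\|^2-2\langle\mathbf d_k,\mathbf p_k\rangle+\|\mathbf p_k\|^2+2\|\mathbf d_{k+1}\|\|\mathbf q_k\| .$$
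Also $\sum_k\|\sum_{j=s_k}^{k-1}\mathbf q_j\|^2\le E\sum_k\sum_{j=s_k}^{k-1}\|\mathbf q_j\|\le ME^2$. Summing over $k<K$ and applying Lemma 4.1 yields
$$\|\mathbf d_K\|^2\le\frac{E^2}4+2D_KE+4\sum_{k<K,\,k\in\mathcal L}\alpha\eta_kD_k^2 .$$
The right-hand side is nondecreasing in $K$, so it also bounds $D_K^2$. Using $2D_KE\le D_K^2/2+2E^2$, we get $D_K^2\le5E^2+8\sum_{k<K,k\in\mathcal L}\alpha\eta_kD_k^2$. The discrete Grönwall inequality gives
$$D_T^2\le5\exp(8\Lambda)E^2.\tag{6.1}$$

Now let $\mathbf d_k=\mathbf w_k-\mathbf w_k^{(i)}$. If $i_k\ne i$, set $\mathbf p_k=\mathbf d_k-\mathbf d_{k+1}$ and $\mathbf q_k=0$. If $i_k=i$, set $\mathbf q_k=\mathbf x_k$ and $\mathbf p_k=\mathbf d_k-\mathbf d_{k+1}-\mathbf x_k$, where $\mathbf x_k$ is one of
$$\eta_k\big(\nabla\ell(\mathbf w_{s_k};z_i)-\nabla\ell(\mathbf w^{(i)}_{s_k};z_i')\big),\qquad\eta_k\big(\nabla\ell(\mathbf w_{s_k};z_i)-\nabla\ell(\mathbf w_{s_k};z_i')\big).$$
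In every case $\mathbf p_k$ is either zero or $\eta_k$ times the difference of the gradients of a single loss at $\mathbf w_{s_k}$ and $\mathbf w^{(i)}_{s_k}$. Co-coercivity then gives the hypothesis of Lemma 4.1.

For the first choice, self-bounding and symmetry give
$$\mathbb E\|\mathbf x_k\|^2\le8\alpha\eta_k^2\,\mathbb E[\ell(\mathbf w_{s_k};z_i)]=8\alpha\eta_k^2\,\mathbb E[L_S(\mathbf w_{s_k})].$$
For the second, $\|\mathbf x_k\|\le\eta_k\sigma$. For each $k$ we use the choice with the smaller bound.

The vector $\mathbf x_k$ is determined by the data and $i_0,\dots,i_{k-1}$. Hence the first sum in
$$E=\sum_k\Big(\mathbb I_{\{i_k=i\}}-\frac1n\Big)\|\mathbf x_k\|+\frac1n\sum_k\|\mathbf x_k\|$$
is a sum of martingale differences. It follows that $\mathbb E[E^2]\le\frac2n(1+\frac Tn)\sum_k\mathbb E\|\mathbf x_k\|^2$, and Eq. (6.1) completes the proof. ∎

For fixed neighboring datasets and $G$-Lipschitz losses we have $\mathbb E[E]\le2G\eta T/n$. The square root of Eq. (6.1) then gives the uniform stability bound quoted in Section 4.1.1.

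### 6.2 Proofs of Optimization Error and Excess Population Risk Bounds

**Proof of Theorem 4.6.** We apply Lemma 4.1 with
$$\mathbf d_k=\mathbf w_k-\mathbf w^*,\qquad\mathbf q_k=\eta_k\nabla\ell(\mathbf w^*;z_{i_k}),\qquad\mathbf p_k=\eta_k\nabla\ell(\mathbf w_{s_k};z_{i_k})-\mathbf q_k .$$
Let $\sigma_*^2=\mathbb E\|\nabla\ell(\mathbf w^*;z)\|^2\le2\alpha L^*$ and $\mathbf b=\nabla L_S(\mathbf w^*)$. Since $\nabla L(\mathbf w^*)=0$, we have $\mathbb E\|\mathbf b\|^2=\sigma_*^2/n$, and $\mathbb E\langle\mathbf q_j,\mathbf q_l\rangle=\eta_j\eta_l\sigma_*^2/n$ for $j\neq l$. Put $V=\eta^2\sigma_*^2T(1+T/n)$ and $\xi_K=\max_{k\le K}\mathbb E\|\mathbf d_k\|^2$. Then $\sum_k\mathbb E\|\mathbf q_k\|^2\le V$ and
$$\sum_k\mathbb E\Big\|\sum_{j=s_k}^{k-1}\mathbf q_j\Big\|^2\le\eta^2\sigma_*^2\Big(1+\frac Tn\Big)\sum_k\tau_k\le MV .$$
Because $\mathbf d_k$ does not depend on $i_k$,
$$-2\sum_{k<K}\mathbb E\langle\mathbf d_k,\mathbf q_k\rangle=-2\sum_{k<K}\eta_k\mathbb E\langle\mathbf d_k,\mathbf b\rangle\le2\sqrt{\xi_KV}\le\frac{\xi_K}2+2V .$$

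We sum the inequality $\|\mathbf d_{k+1}\|^2\le\|\mathbf d_k\|^2-2\langle\mathbf d_k,\mathbf p_k+\mathbf q_k\rangle+2\|\mathbf p_k\|^2+2\|\mathbf q_k\|^2$ and use these estimates with Lemma 4.1. This gives
$$\mathbb E\|\mathbf d_K\|^2+\frac14\sum_{k<K}\mathbb E[r_k]\le\frac{\xi_K+Y_K}2,\qquad Y_K:=2B^2+9V+8\sum_{k<K,\,k\in\mathcal L}\alpha\eta_k\xi_k .$$
The right-hand side is nondecreasing in $K$, so $\xi_K\le Y_K$. Consequently $Y_T\le(2B^2+9V)\exp(8\Lambda)$ and $\sum_k\mathbb E[r_k]\le4Y_T$. Finally, convexity and $\mathbb E[L_S(\mathbf w^*)]=L^*$ give
$$\sum_k\eta_k\big(\mathbb E[L_S(\mathbf w_{s_k})]-L^*\big)\le\sum_k\mathbb E[r_k]+\sum_k\eta_k\mathbb E\langle\mathbf d_{s_k},\mathbf b\rangle\le4Y_T+\sqrt{Y_TV}\le5Y_T.\qquad∎$$

**Proof of Theorem 5.1.** Let $\bar L=\sum_k\eta_k\mathbb E[L_S(\mathbf w_{s_k})]/\sum_k\eta_k$, so that $\mathbb E[L_S(\bar{\mathbf w}_T)]\le\bar L$. Theorem 4.6 gives $\bar L-L^*\lesssim B^2/(\eta T)+\alpha\eta TL^*/n$. By Theorem 4.2, $\bar{\mathbf w}_T$ is on-average $\epsilon$-model stable with $\epsilon^2\lesssim\alpha(\eta T/n)^2\bar L$. Lemma 3.2 with $\rho=n/(\eta T)\ge\alpha$ bounds the generalization gap by a constant times $(\alpha\eta T/n)\bar L$. Adding the two bounds and using $\alpha\eta T\le n$ proves the claim. ∎

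**Proof of Corollary 5.2.** We have $\alpha\eta M\le1/8$ and $\alpha\eta T=H\le n$. In cases 1 and 3, $\Lambda=0$. In case 2, $\Lambda\le4H^3M^2/T^2\le1$. At least half of the updates have $\tau_k\le2M$, and the damped rule keeps $\eta_k=\eta$ for those. So Theorem 5.1 applies and gives the bound $\alpha B^2/H+HL^*/n$. ∎

### 6.3 A Convex Amplifier

Both lower bounds use the function built in this subsection. We take $\alpha=1$, $M\ge2$ and $m=\eta M\le1/8$.

For a convex Lipschitz function $h$, let $\operatorname{env}h(\mathbf x)=\min_{\mathbf x'}\{h(\mathbf x')+\|\mathbf x-\mathbf x'\|^2/8\}$ be its Moreau envelope [16]. It is convex and $\frac14$-smooth, it lies between $\inf h$ and $h$, and
$$\nabla\operatorname{env}h(\mathbf x)=\mathbf g\iff\mathbf g\in\partial h(\mathbf x-4\mathbf g).\tag{6.2}$$

**Parameters.** We use the schedule $\mathcal P(M,Q)$ with
$$J=\lceil1440/m\rceil,\qquad P=\lceil8/\eta\rceil,\qquad Q=M+JP\le\frac{13000}{\eta^2M}.$$
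Given integers $N_0,N\ge1$, define
$$k_0=N_0Q,\qquad k_*=(N_0+N+1)Q,\qquad\Theta=\eta(N+1)Q,\qquad W=N(J+1),$$
$$v=\frac1{\eta k_*},\qquad\mu=\frac{mv}{16},\qquad\lambda=\frac\mu{\Theta^2},\qquad R=\frac\mu\Theta,\qquad\omega=\frac\pi J .$$
Note that $8\le4W\le\Theta$ and $v\le1/8$. We also fix $\gamma\in(0,\eta v^2/32]$ and put $c_0=2\lambda W+\gamma\le v/2$.

**The function.** A point is written $(t,\mathbf y)\in\mathbb R\times\mathbb R^2$. The coordinate $t$ acts as a clock that advances by about $\eta v$ per update.

Each of the $N$ periods that start at $k_0,k_0+Q,\dots,k_0+(N-1)Q$ is divided into consecutive open intervals, called *slots*. The first slot has length $M$ and direction $\mathbf e=(1,0)$. It is followed by $J$ slots of length $P$, the $j$-th of which has direction $\mathbf e=(-\sin j\omega,\cos j\omega)$. There are $W$ slots in total.

To a slot $(p,p')$ with direction $\mathbf e$ we attach the window $I=[l,r]=[p\eta v+2\mu,\ p'\eta v-2\mu]$ and the convex function
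$$h_I(t,\mathbf y)=\lambda t+\max\Big\{\lambda(l-t),\ \lambda(t-r),\ \frac R4|\langle\mathbf e,\mathbf y\rangle|\Big\}.$$
We set
$$\Psi=\operatorname{env}\sum_Ih_I,\qquad\phi(t)=\operatorname{env}\max\{v(2-t),\,c_0(2-t)\},\qquad\Phi(t,\mathbf y)=\Psi(t,\mathbf y)+\phi(t).$$
The function $\Psi$ is even in $\mathbf y$. By Eq. (6.2), $\partial_t\Psi\in[0,2\lambda W]$ everywhere, and
$$\phi'(t)=-\min\{v,\max\{c_0,(2-t)/4\}\}.$$

**Lemma 6.1.** *Let $\|\mathbf y\|\le R$.*

*(a) If $t$ is at distance at least $\mu$ from all windows, then $\nabla\Psi(t,\mathbf y)=(2\lambda W',\mathbf 0)$, where $W'$ is the number of windows to the left of $t$.*

*(b) If $t$ is at distance at least $\mu$ from all windows except possibly one window $I$, with direction $\mathbf e$, then $\nabla_{\mathbf y}\Psi(t,\mathbf y)=\theta\langle\mathbf e,\mathbf y\rangle\mathbf e$ for some $\theta\in[0,\frac14]$. If moreover $[t-\mu,t+\mu]\subseteq I$, we can take $\theta=\frac14$.*

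*Proof.* Let $\mathbf g=\nabla\Psi(t,\mathbf y)$ and $(t',\mathbf y')=(t,\mathbf y)-4\mathbf g$. Then $\mathbf g\in\sum_I\partial h_I(t',\mathbf y')$ and $|t-t'|\le8\lambda W\le\mu/4$. The $\mathbf y$-part of each of these subgradients is a multiple of the corresponding $\mathbf e$, and has nonnegative inner product with $\mathbf y'$. Hence $\|\mathbf y'\|\le\|\mathbf y\|$, and the third entry of each maximum is at most $R^2/4=\lambda\mu/4$.

If $\operatorname{dist}(t,I)\ge\mu$, one of the first two entries is at least $3\lambda\mu/4$ at $t'$. The gradient of $h_I$ there is $(0,\mathbf 0)$ if $t<l$ and $(2\lambda,\mathbf 0)$ if $t>r$. This proves (a).

In (b), the $\mathbf y$-part of $\mathbf g$ is $\beta\mathbf e$, where $\langle\mathbf e,\mathbf y\rangle=\langle\mathbf e,\mathbf y'\rangle+4\beta$ and $\beta\langle\mathbf e,\mathbf y'\rangle\ge0$. This gives $\theta\in[0,\frac14]$. If $[t-\mu,t+\mu]\subseteq I$, the first two entries are negative at $t'$. Then $\langle\mathbf e,\mathbf y'\rangle\ne0$ would force $|\beta|=R/4$ and $|\langle\mathbf e,\mathbf y\rangle|>R$, which is impossible. So $\langle\mathbf e,\mathbf y'\rangle=0$ and $\beta=\langle\mathbf e,\mathbf y\rangle/4$. ∎

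**Lemma 6.2** (Amplification). *Let $\mathbf x_k=(t_k,\mathbf y_k)$ satisfy $\mathbf x_0=0$ and*
$$\mathbf x_{k+1}=\mathbf x_k-\eta\big(\nabla\Phi(\mathbf x_{s_k})+\mathbf f_k\big),\tag{6.3}$$
*where the $t$-part of each $\mathbf f_k$ has absolute value at most $\gamma$.*

*(i) The sequence $t_k$ is nondecreasing, and $t_{k+1}-t_k\ge\eta v/2$ for $k<k_*$.*

*(ii) If $\|\mathbf y_k\|\le R$ for all $k\le k_*$, then $\nabla\Phi(\mathbf x_k)=(-v,\mathbf 0)$ for $k\le k_0$.*

*(iii) Suppose, in addition to the hypothesis of (ii), that $\mathbf y_{k_0}=(a,0)$ and that $\mathbf f_k$ has zero $\mathbf y$-part for $k\ge k_0$. Then $\nabla\Psi(\mathbf x_k)=(2\lambda W,\mathbf 0)$ for $k\ge k_*-Q$, and $\mathbf y_k$ equals a fixed vector $\mathbf y_\infty$ for $k\ge k_*$. Moreover,*
$$\|\mathbf y_\infty\|\ge\Big(1+\frac m{48}\Big)^N|a|,\qquad\|\mathbf y_\infty\|\ge\frac12\max_{k\ge k_0}\|\mathbf y_k\| .$$

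*Proof.* (i) The $t$-part of $\nabla\Phi+\mathbf f_k$ lies in $[-v-\gamma,0]$. So $t_k$ is nondecreasing, and $t_k\le k\eta v+\gamma/v\le3/2$ for $k\le k_*$. On this range $\phi'=-v$, so each increment is at least $\eta(v-c_0)\ge\eta v/2$.

(ii) We have $\gamma/v\le\mu/2$. For $k\le k_0$, the point $t_k$ is therefore at least $\mu$ to the left of every window, and Lemma 6.1(a) applies.

(iii) By (ii), at most $(N+1)Q$ of the updates before $k_*$ have $\partial_t\Psi\ne0$. Hence
$$|t_k-k\eta v|\le\gamma/v+2\lambda W\Theta\le\mu\qquad(k\le k_*).$$
Since $4\mu=M\eta v/4$, Lemma 6.1 gives the following for $k\le k_*$.

- If $k$ lies in no slot, then $\nabla_{\mathbf y}\Psi(\mathbf x_k)=0$.
- If $k$ lies in a slot $(p,p')$ with direction $\mathbf e$, then $\nabla_{\mathbf y}\Psi(\mathbf x_k)=\theta_k\langle\mathbf e,\mathbf y_k\rangle\mathbf e$ with $\theta_k\in[0,\frac14]$. Moreover $\theta_k=\frac14$ when $p+M/4\le k\le p'-M/4$.

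By symmetry assume $a\ge0$. During the period that starts at $k_0+\nu Q$ we work with $\tilde{\mathbf y}=(-1)^\nu\mathbf y$. We prove the following by induction on $\nu=0,\dots,N$:

> At the start of period $\nu$ we have $\tilde{\mathbf y}=(a_\nu,b_\nu)$ with $|b_\nu|\le2\omega a_\nu$. The $M-1$ slow updates of this period add nonnegative multiples of $(1,0)$ to $\tilde{\mathbf y}$, with total size $\kappa_\nu\le a_\nu$.

For $\nu=0$ this holds with $a_0=a$ and $b_0=\kappa_0=0$. Assume it for some $\nu<N$, and put $A_\nu=a_\nu+\kappa_\nu\le2a_\nu$.

*The first slot.* Its $M-1$ iterates have first coordinate of $\tilde{\mathbf y}$ in $[a_\nu,A_\nu]$, and they are read by the slow workers. At least $\lfloor M/2\rfloor\ge M/3$ of them have $\theta_k=\frac14$. The resulting updates are applied in period $\nu+1$, where the sign convention is reversed. So they add nonnegative multiples of $(1,0)$ to $\tilde{\mathbf y}$ in that period, and
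$$\frac m{24}A_\nu\le\frac m{12}a_\nu\le\kappa_{\nu+1}\le\frac m4A_\nu .$$
The fast worker's pending gradient was computed at the start of the period, which lies in no slot. Thus $\tilde{\mathbf y}=(A_\nu,b_\nu)$ at the right endpoint of the first slot.

*The other slots.* Here the gradients are applied without delay. Slot $j$ keeps the component of $\tilde{\mathbf y}$ along $(\cos j\omega,\sin j\omega)$. It multiplies the orthogonal component by a factor between $0$ and $(1-\eta/4)^{P/2}\le\frac12$.

Let $(\hat a,\hat b)$ be the coordinates of $\tilde{\mathbf y}$ before slot $j$, in the frame rotated by $(j-1)\omega$, and suppose $|\hat b|\le2\omega\hat a$. Its coordinates after the slot, in the frame rotated by $j\omega$, satisfy
$$\hat a'=\hat a\cos\omega+\hat b\sin\omega\ge(1-3\omega^2)\hat a,\qquad|\hat b'|\le\tfrac12|\hat b\cos\omega-\hat a\sin\omega|\le\tfrac32\omega\hat a\le2\omega\hat a' .$$
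After $J$ slots the frame has turned by $\pi$, which matches the change of sign convention. Hence $|b_{\nu+1}|\le2\omega a_{\nu+1}$ and
$$a_{\nu+1}\ge(1-3\pi^2/J)A_\nu\ge(1-m/48)A_\nu\ge\kappa_{\nu+1}.$$
This completes the induction, and shows that $A_{\nu+1}\ge(1+m/48)A_\nu$.

Period $N$ has no slots, so $\tilde{\mathbf y}=(A_N,b_N)$ after its slow updates. From the start of that period onwards, $t_k$ stays at least $\mu$ to the right of all windows, by (i). Lemma 6.1(a) and induction on $k$ show that $\nabla\Psi(\mathbf x_k)=(2\lambda W,\mathbf 0)$, and that $\mathbf y_k$ does not move after these slow updates. Thus $\|\mathbf y_\infty\|\ge A_N\ge(1+m/48)^Na$. Throughout period $\nu$ we have $\|\mathbf y_k\|\le\sqrt{1+4\omega^2}\,A_\nu\le2A_N$, which gives the last claim. ∎

### 6.4 Proofs of Lower Bounds

**Proof of Theorem 4.4.** ASGD with step size $\eta$ on $\alpha s^2\ell(\cdot/s;z)$ is $s$ times ASGD with step size $\alpha\eta$ on $\ell$. It therefore suffices to treat $\alpha=1$ and a single value of $\sigma_0$.

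Take $N_0=N=\lfloor T/(3Q)\rfloor\ge2$, so that $k_*\le T$. Put $k_1=k_0-Q\ge T/12$ and $\hat t=(k_1+\frac12)\eta v$. Let $z$ be uniform on $\{-1,1\}$, let $\mathbf w_0=0$, and write $y^1$ for the first coordinate of $\mathbf y$. Define
$$\Gamma_z(t,\mathbf y)=\operatorname{env}\big(\gamma\max\{t-\hat t,\,-zy^1\}\big),\qquad\ell(\cdot\,;z)=\Phi+\Gamma_z-(\Phi+\Gamma_z)(2,\mathbf 0).$$
This loss is convex and $1$-smooth. Its gradient at $(2,\mathbf 0)$ is $(2\lambda W-c_0+\gamma,\mathbf 0)=0$, so it is nonnegative. Since $\|\nabla\Gamma_z\|\le\gamma$, we have $\sigma\le\sigma_0:=2\gamma$, and ASGD has the form (6.3).

By evenness and smoothness, $\|\nabla_{\mathbf y}\Phi\|\le\|\mathbf y\|/4$. Hence $\|\mathbf y_k\|\le T\eta\gamma(1+\eta)^T$ for $k\le T$. We choose $\gamma$ so small that this is at most $\min\{R,\eta v/4\}$. Parts (i) and (ii) of Lemma 6.2 then apply.

Recall that $4\gamma\le\eta v/4$. By Eq. (6.2), at each iterate $\nabla\Gamma_z$ equals $(0,(-\gamma z,0))$ if $t\le\hat t-\eta v/2$, and equals $(\gamma,\mathbf 0)$ if $t\ge\hat t+\eta v/2$. By induction, $t_k=k\eta v$ for $k\le k_1+1$. So the first case holds for $k\le k_1$, and the second holds for $k>k_1$ by monotonicity.

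The set $\mathcal K=\{k:s_k\le k_1\}$ is deterministic, has $K\ge k_1$ elements, and is contained in $[0,k_0)$. Lemma 6.2(iii) therefore applies with $a=\eta\gamma\sum_{k\in\mathcal K}z_{i_k}$, and gives
$$\mathbb E\|\mathbf y_T\|^2\ge\Big(1+\frac m{48}\Big)^{2N}\eta^2\gamma^2\Big(K+\frac{K(K-1)}n\Big).$$
Changing the sign of every $z_i$ changes the sign of $\mathbf y_T$. So $\mathbf y_T$ has mean zero given $(i_k)$, and the Efron–Stein inequality yields
$$\sum_i\mathbb E\|\mathbf y_T-\mathbf y_T^{(i)}\|^2\ge2\,\mathbb E\|\mathbf y_T\|^2.$$
Finally, $K\ge T/12$ and $mN\ge mT/(6Q)\gtrsim\eta^3M^2T$. ∎

**Proof of Theorem 5.3.** The iterate first records which examples occur in $S$. A single gradient then places a tiny perturbation in a plane reserved for that set of examples, and Lemma 6.2 enlarges it. In this proof, hidden constants may depend on $m$.

*Step 1: parameters.* Take $N_0=\lceil(2n\log n+1)/Q\rceil$ and $k_1=k_0-1$. The iterate with index $k_1$ is read only by the fast worker, and its gradient is applied without delay. Set
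$$\gamma=\frac{\eta v^2}{32},\qquad b=\frac{\gamma\eta v}4,\qquad\delta=\frac v{2n},\qquad\delta'=\min\Big\{\frac{\eta\delta}{48n},\frac b{10}\Big\},\qquad\hat t=k_1\eta(v+\gamma).$$
We have $Q\lesssim M$, $\Theta\lesssim N$ and $1/v\lesssim(n/M)\log n+N$. So $1/(\eta\delta')$ is bounded by a polynomial in $n$ and $N$, and we can choose $N\lesssim\log n$ with $(1+m/48)^N\eta\delta'>1\ge R$. Then
$$k_*\lesssim(n+M)\log n,\qquad R=\frac{mv}{16\Theta}\gtrsim\frac{\min\{1,M/n\}}{\log^2n}.\tag{6.4}$$

*Step 2: a deterministic trajectory.* For $\varsigma\in[0,\delta']$, consider Eq. (6.3) with
$$\mathbf f_k=\begin{cases}(-\gamma,\mathbf 0),&s_k<k_1,\\(0,(-\varsigma,0)),&s_k=k_1,\\(\gamma,\mathbf 0),&s_k>k_1.\end{cases}$$
Then $\mathbf y_k=0$ for $k<k_0$ and $\mathbf y_{k_0}=(\eta\varsigma,0)$. The quantity $\max_{k\le k_*}\|\mathbf y_k\|$ is continuous in $\varsigma$ and vanishes at $\varsigma=0$. At $\varsigma=\delta'$ it exceeds $R$, since otherwise Lemma 6.2(iii) would give $\|\mathbf y_{k_*}\|>R$.

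Fix $\varsigma$ for which this maximum equals $R$. Lemma 6.2 then gives $\|\mathbf y_k\|\le R$ for all $k$, and $\|\mathbf y_\infty\|\ge R/2$. It also gives $t_{k_1}=\hat t$, and $|t_k-\hat t|\ge\eta v/2$ for $k\ne k_1$.

*Step 3: the loss.* Let $z$ be uniform on $\mathcal Z=[2n]$. The model is $\mathbf w=(t,\mathbf u,(\mathbf y_A)_{A\subseteq\mathcal Z})$, with $\mathbf u\in\mathbb R^{2n}$ and $\mathbf y_A\in\mathbb R^2$. We start at $\mathbf w_0=0$.

Extend $\Phi$ to this space by replacing $|\langle\mathbf e,\mathbf y\rangle|$ with $(\sum_A\langle\mathbf e,\mathbf y_A\rangle^2)^{1/2}$ in each $h_I$. If only one block $\mathbf y_A$ is nonzero, then the other blocks vanish at the minimizer that defines the envelope. At such points $\nabla\Phi$ is therefore the gradient from Section 6.3, placed in that block. Define
$$\pi_A(\mathbf w)=b+\delta'\sum_{z\in A}\Big(u_z-\frac{\eta\delta}2\Big)-\varsigma y_A^1,\qquad\Gamma=\operatorname{env}\max\Big\{\gamma|t-\hat t|,\ \max_A\pi_A\Big\},$$
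and $U(r)=\operatorname{env}\big(\delta(1/n-r)_+\big)$. The function $U$ is nonnegative and $U'\in[-\delta,0]$. Moreover $U'=-\delta$ on $(-\infty,1/n-4\delta]$, and $U=0$ on $[1/n,\infty)$.

Let $\mathbf w^*=(2,\frac1n\mathbf 1,\mathbf 0)$ and $F=\Phi+\Gamma-(\Phi+\Gamma)(\mathbf w^*)$. The loss is
$$\ell(\mathbf w;z)=F(\mathbf w)+U(u_z)+\frac18\sum_{A\not\ni z}\|\mathbf y_A\|^2 .$$
It is convex. It is also $1$-smooth, because $\Psi$ and $\Gamma$ are $\frac14$-smooth, and the other three terms are $\frac14$-smooth functions of disjoint sets of variables.

Suppose $\|\mathbf u\|_\infty\le2/n$, all $\|\mathbf y_A\|\le1$, and $|t-\hat t|\ge\eta v/2$. Then
$$\pi_A\le b+5\delta'\le3b/2\le\gamma(|t-\hat t|-4\gamma)\qquad\text{for all }A,$$
so Eq. (6.2) gives
$$\nabla\Gamma(\mathbf w)=(\gamma\operatorname{sign}(t-\hat t),\mathbf 0,\mathbf 0).\tag{6.5}$$
In particular $\nabla F(\mathbf w^*)=(2\lambda W-c_0+\gamma,\mathbf 0,\mathbf 0)=0$. Hence $F\ge0$, $\ell\ge0$, and $\ell(\mathbf w^*;z)=0$ for all $z$. Also $\|\mathbf w^*\|\le3$.

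*Step 4: the trajectory of ASGD.* Let $\hat A=\{z_1,\dots,z_n\}\subseteq\mathcal Z$. Since $k_1\ge2n\log n$, every index in $[n]$ is drawn before update $k_1$ with probability at least $1-1/n$. We work on this event.

We claim that $(t,\mathbf y_{\hat A})$ follows the trajectory of Step 2, that all other blocks stay zero, and that $\|\mathbf u\|_\infty\le2/n$. The last term of the loss has zero gradient along such a trajectory, because every sampled $z$ lies in $\hat A$. By induction, it suffices to identify $\nabla\Gamma$ at each iterate and to bound $\mathbf u$. For $k\ne k_1$, Eq. (6.5) gives the required gradient.

Consider $k=k_1$. Up to this point $u_z\le\eta\delta k_1\le1/n-4\delta$, so $u_z$ equals $\eta\delta$ times the number of updates that have used $z$. Thus $u_z\ge\eta\delta$ on $\hat A$ and $u_z=0$ elsewhere. All blocks $\mathbf y_A$ vanish, so $\pi_{\hat A}\ge b$, and $\pi_{\hat A}\ge\pi_A+\delta'\eta\delta/2$ for $A\ne\hat A$.

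Each $\|\nabla\pi_A\|^2$ is at most $3n\delta'^2$. Moving by $-4\nabla\pi_{\hat A}$ therefore changes $\pi_{\hat A}-\pi_A$ by at most $24n\delta'^2\le\delta'\eta\delta/2$. It lowers $\pi_{\hat A}$ by at most $12n\delta'^2\le b$, and it leaves $t=\hat t$ unchanged. So $\pi_{\hat A}$ is still maximal after the move, and Eq. (6.2) gives $\nabla\Gamma(\mathbf w_{k_1})=\nabla\pi_{\hat A}$. This is the forcing of Step 2, placed in block $\hat A$.

It remains to bound $\mathbf u$. Each $u_z$ is nondecreasing, except for one decrease of at most $\eta\delta'$ in update $k_1$. Once it exceeds $1/n+\eta\delta'$, only the at most $M$ pending gradients can raise it. Hence
$$-\eta\delta'\le u_z\le1/n+\eta\delta'+(M+1)\eta\delta\le2/n,$$
which proves the claim.

*Step 5: the risks.* At least half of $\mathcal Z$ lies outside $\hat A$, so $L(\mathbf w)\ge\|\mathbf y_{\hat A}\|^2/16$ for every $\mathbf w$. For $T\ge k_*$ this gives $L(\mathbf w_T)\ge R^2/64$.

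All but at most $2k_*$ of the iterates averaged in $\bar{\mathbf w}_T$ have $\mathbf y_{\hat A}=\mathbf y_\infty$. For $T\ge16k_*$, block $\hat A$ of $\bar{\mathbf w}_T$ therefore has norm at least $R/2-4Rk_*/T\ge R/4$. Thus $L(\bar{\mathbf w}_T)\ge R^2/256$.

For the training error, put $g_k=(2-4c_0-t_k)_+\le2$, which is nonincreasing. For $k\ge k_*-Q$, Lemma 6.2(iii) and Eq. (6.5) give
$$\nabla F(\mathbf w_k)=\big(-\min\{g_k/4,\,v-c_0\},\mathbf 0,\mathbf 0\big).$$
The minimum is at least $vg_k/4$, and $g_{s_k}\ge g_k$. Hence $g_{k+1}\le(1-\frac1{4k_*})g_k$ for $k\ge k_*$. By convexity,
$$F(\mathbf w_T)\le\langle\nabla F(\mathbf w_T),\mathbf w_T-\mathbf w^*\rangle\le g_T/2\le n^{-2}\qquad\text{for }T\ge(1+8\log n)k_* .$$
Moreover $U(u_z)\le2\delta/n\le n^{-2}$, and the last term of the loss vanishes on $S$. So $L_S(\mathbf w_T)\le2/n^2$. Eq. (6.4) now gives the theorem. ∎

## 7 Conclusion

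On smooth convex losses, ASGD is as stable as SGD when its delays are below order $1/(\alpha^2\eta^2M)$. Under arbitrary delays its stability bound grows by a factor $\exp(\Theta(\alpha^3\eta^3M^2T))$, and both statements are sharp up to constants. The instability can lead to overfitting, while damping late updates restores the optimal risk for every data-independent schedule. Delay-adaptive step sizes, which were introduced to control optimization error, therefore also protect generalization.

We have not determined the exact worst-case EPR of the constant rule between the regimes of Corollary 5.2 and Theorem 5.3. It is also open whether the overfitting can occur in dimension polynomial in $n$.
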